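# The largest possible gain of multiparameter regularization in polynomial functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polynomial functional regression of order $p$, each degree can be given its own regularization parameter. We determine how much this can improve on one-parameter regularization when the predictor is only assumed to be bounded. For $N$ samples and targets of degree at most $q$, $1\le q<p$, the largest ratio of worst-case risks has exact order $N^{(p-q)/(2p)}$. For a fixed predictor distribution, the largest increase of the convergence exponent is $(\sqrt p-1)/(2\sqrt p+2)$. Explicit examples attain both values, and no aggregate or other estimator exceeds them. The proofs use a stable form of Macaulay's inequality, which also yields a complete description of the joint eigenvalue decay of monomials of different degrees.

## 1. Introduction

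Functional regression predicts a response from a curve, an image or a similar object. Polynomial functional regression (PFR) does so with a polynomial of order $p$ in the input. Holzleitner and Pereverzyev [10] analyzed general one-parameter regularization schemes for this model, and Gupta and Sampath [9] treated functional responses. In [10], as in kernel regression [5], capacity is measured by the spectrum of a single operator that combines all degrees.

Gizewski, Holzleitner, Mayer-Suess, Pereverzyev Jr. and Pereverzyev [8] proposed to penalize each degree separately and to aggregate the resulting multiparameter (MP) models. They compare the aggregate with the best linear combination of these models. They also expect it to outperform the method of [10] and support this by experiments, but they do not bound the advantage. Yap et al. [17] recently used separate penalties for first- and second-order effects and gave a fixed-design risk decomposition. As noted in [8], experience with MP regularization elsewhere ranges from marginal gains [16] to substantial ones [3].

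The size of the advantage depends on how different the spectra of the monomials $X,X^{\otimes2},\dots,X^{\otimes p}$ can be. These spectra are understood for special distributions, such as the uniform law on a sphere [13]. For Gaussian inputs with power-law covariance, monomial features keep the decay exponent up to logarithms [14]. For arbitrary distributions, Macaulay's theorem on Hilbert functions [11] implies that rank $n$ in degree $l$ allows rank at most $n^{(l+1)/l}$ in degree $l+1$. An entropy analogue follows from the quantum Shearer inequality of Carlen and Lieb [6]; see also [4]. Risks, however, depend on the number of eigenvalues above a threshold, and this is the quantity we shall compare.

Our main findings are the following.

- The possible vectors of eigenvalue decay exponents of the $p$ monomials form an explicit polyhedral cone (Theorem 3.1).
- If the minimax risk for degree $q$ is $D/N$, one-parameter regularization of order $p$ achieves risk $O((\min\{D^{p/q},\sqrt N\}+\log N)/N)$. Examples show that this is sharp, even if one-parameter models are aggregated with bounded coefficients chosen by an oracle (Theorem 4.1).
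- For every set of degrees present in the target, we find the largest possible gain in the convergence exponent (Theorem 5.1). In quadratic regression it is $3/2-\sqrt2\approx0.086$.

Section 2 fixes the setting and collects standard estimates. Section 3 studies the spectra. Sections 4 and 5 treat a given sample size and a given distribution, respectively.

## 2. Setting

### 2.1. Model, assumptions and estimators

Let $H=L^2([0,1])$, $H^{\otimes0}=\mathbb R$ and $\mathbb L^2=\bigoplus_{l=0}^pH^{\otimes l}$, where $p\ge2$. For a random element $X$ of $H$ and $u=(u_0,\dots,u_p)\in\mathbb L^2$, put
$$A_lu_l=\langle u_l,X^{\otimes l}\rangle,\qquad \mathbb Au=\sum_{l=0}^pA_lu_l\in L^2(\Omega,\mathbb P).$$
We call the law of $X$ the *design*. We work in the model of [8], with normalized constants and Gaussian noise.

**Assumption 1.** $\|X\|\le1$ almost surely.

**Assumption 2.** The data $(X_\nu,Y_\nu)$, $\nu=1,\dots,N$, $N\ge2$, are independent copies of $(X,Y)$, where $Y=\mathbb Au^++\varepsilon$ and $\varepsilon$ is standard normal and independent of $X$.

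The excess risk of $u$ is $\|\mathbb A(u-u^+)\|^2$. With $\mathcal X_\nu=(1,X_\nu,\dots,X_\nu^{\otimes p})$, write
$$T=\mathbb A^*\mathbb A,\qquad \widehat T=\frac1N\sum_\nu\mathcal X_\nu\otimes\mathcal X_\nu,\qquad \widehat g=\frac1N\sum_\nu Y_\nu\mathcal X_\nu .$$

A *one-parameter model* is $u_\varphi=\varphi(\widehat T)\widehat T^{\dagger}\widehat g$, where $\dagger$ denotes the pseudoinverse and $\varphi$ is a filter. Tikhonov regularization has $\varphi(t)=t/(t+\lambda)$, its iterated version has $\varphi(t)=1-(\lambda/(t+\lambda))^k$, and spectral cut-off has $\varphi=\mathbf 1_{(\lambda,\infty)}$.

Fix $B\ge1$, and let $\Phi_B$ be the set of functions on $[0,\infty)$ with $\varphi(0)=0$ and total variation at most $B$. It contains the filters just listed. It also contains all their aggregates $\sum_rc_r\varphi_r$ with $\sum_r|c_r|\le B$, whatever the number of models.

The *MP model* $u_{\boldsymbol\lambda}$ of [8] minimizes
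$$\frac1N\sum_\nu(Y_\nu-\langle u,\mathcal X_\nu\rangle)^2+\sum_{l=0}^p\lambda_l\|u_l\|^2,\qquad \lambda_l\in(0,\infty].$$
The limiting value $\lambda_l=\infty$ imposes $u_l=0$.

For a nonempty set $S\subset\{1,\dots,p\}$ of active degrees, let
$$U_S=\{u\in\mathbb L^2:\ \|u\|\le1,\ u_l=0\text{ for }l\notin S\cup\{0\}\}.$$
We compare four risks:
$$
\begin{aligned}
\mathcal R_*&=\inf_{\hat u}\sup_{u^+\in U_S}\mathbb E\|\mathbb A(\hat u-u^+)\|^2,\\
\mathcal R_{\rm MP}&=\inf_{\boldsymbol\lambda}\sup_{u^+\in U_S}\mathbb E\|\mathbb A(u_{\boldsymbol\lambda}-u^+)\|^2,\\
\mathcal R_{\rm cut}&=\inf_{\lambda>0}\sup_{u^+\in U_S}\mathbb E\|\mathbb A(u_{\mathbf 1_{(\lambda,\infty)}}-u^+)\|^2,\\
\mathcal R_{\rm one}&=\sup_{u^+\in U_S}\mathbb E\inf_{\varphi\in\Phi_B}\|\mathbb A(u_\varphi-u^+)\|^2 .
\end{aligned}
$$
The first infimum runs over all estimators, including those that know the design. In $\mathcal R_{\rm one}$ the filter may depend on the data and on $u^+$. Thus
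$$\mathcal R_*\le\mathcal R_{\rm MP},\qquad \mathcal R_{\rm one}\le\mathcal R_{\rm cut}.\tag{2.1}$$
Unless stated otherwise, positive constants $c,C$ depend only on $p$ and $B$.

### 2.2. Auxiliary risk estimates

Let $\mu_1(T_l)\ge\mu_2(T_l)\ge\cdots$ be the eigenvalues of $T_l=A_l^*A_l$, and let $n_l(\lambda)$ count those exceeding $\lambda$. Let $T_S$ be the compression of $T$ to the degrees in $S\cup\{0\}$. We write $n_S$ and $n$ for the counting functions of $T_S$ and $T$, and put $\mathcal N_S(\lambda)=\operatorname{tr}T_S(T_S+\lambda)^{-1}$.

We have $\|T\|\ge1$ and $\operatorname{tr}T\le p+1$. The nonzero eigenvalues of $T_S$ are those of $\sum_{l\in S\cup\{0\}}A_lA_l^*$, so Weyl's inequality gives
$$n_S((p+1)\lambda)\le1+\sum_{l\in S}n_l(\lambda).\tag{2.2}$$

The next two lemmas use standard arguments. We prove them because we need constants that are uniform over designs.

**Lemma 2.1.** *There is $C_0$ such that, for $\lambda\ge C_0N^{-1}\log N$,*
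$$\mathcal R_{\rm cut}\le C\big(\lambda+n(\lambda)/N\big),\qquad \mathcal R_{\rm MP}\le C\big(\lambda+\mathcal N_S(\lambda)/N\big).$$

*Proof.* Given the inputs, the risk of $u_\varphi$ is
$$\|T^{1/2}(I-\varphi(\widehat T))u^+\|^2+\frac1N\sum_{t_j>0}\frac{\varphi(t_j)^2}{t_j}\langle v_j,Tv_j\rangle,\tag{2.3}$$
where $(t_j,v_j)$ are the eigenpairs of $\widehat T$. For cut-off at $2\lambda$ and for Tikhonov regularization with parameter $\lambda$, this is at most $2(p+1)$ when $N\lambda\ge1$. We may therefore assume $\lambda\le1$.

We use the following Bernstein inequality ([15, Theorem 7.7.1]; see [12] for operators). If $Z_\nu$ are independent centered self-adjoint Hilbert–Schmidt operators with $\|Z_\nu\|\le L$ and $\sum\mathbb EZ_\nu^2\preceq V$, then for $t\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum Z_\nu\Big\|>t\Big)\le C\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
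Take $Z_\nu=N^{-1}(T+\lambda)^{-1/2}(\mathcal X_\nu\otimes\mathcal X_\nu-T)(T+\lambda)^{-1/2}$, $L=(p+1)/(N\lambda)$, $V=LT(T+\lambda)^{-1}$ and $t=1/2$. Outside an event of probability $C\lambda^{-1}e^{-cN\lambda}\le C/N$, we get
$$\tfrac12(T+\lambda)\preceq\widehat T+\lambda\preceq\tfrac32(T+\lambda).\tag{2.4}$$
The exceptional event contributes at most $C/N\le C\lambda$ to the risk.

Assume (2.4). For cut-off at $2\lambda$, the first term of (2.3) is at most $6\lambda$. Every unit vector in the span of the retained $v_j$ satisfies $\langle v,Tv\rangle>\lambda$, so at most $n(\lambda)$ vectors are retained. Each has $\langle v_j,Tv_j\rangle\le3t_j$. This proves the first bound.

For Tikhonov regularization, (2.4) bounds the two terms of (2.3) by $2\lambda$ and $2N^{-1}\operatorname{tr}T(T+\lambda)^{-1}$. Applying this argument to $T_S$, that is, choosing $\lambda_l=\lambda$ on $S\cup\{0\}$ and $\lambda_l=\infty$ elsewhere, proves the second bound. ∎

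**Lemma 2.2.** *For $l\in S\cup\{0\}$ and $j\ge1$,*
$$\mathcal R_*\ge\tfrac1{16}\min\{j/N,\mu_j(T_l)\}.$$
*In particular, $N\mathcal R_*\ge1/16$ and $n_l(17\mathcal R_*)\le17N\mathcal R_*$.*

*Proof.* Let $(\mu_i,v_i)$ be the eigenpairs of $T_l$ and assume $\mu_j>0$. Put $h^2=\frac14\min\{1/N,\mu_j/j\}$. The targets $h\sum_{i\le j}\omega_i\mu_i^{-1/2}v_i$, $\omega\in\{\pm1\}^j$, lie in $U_S$, and the functions $\mu_i^{-1/2}A_lv_i$ are orthonormal.

Changing one sign gives Kullback–Leibler divergence $2Nh^2\le1/2$, hence total variation distance at most $1/2$. Under the uniform prior, any estimator therefore misses each sign with probability at least $1/4$, and its risk is at least $jh^2/4$. The last two claims follow by taking $l=0$, $j=1$, and $j=\lceil17N\mathcal R_*\rceil$, respectively. ∎

## 3. Spectra of monomials of different degrees

For $l\ge1$ define the decay exponent
$$\gamma_l=\sup\{g\ge0:\ \mu_j(T_l)=O(j^{-1-g})\}\in[0,\infty].$$
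We also use the tails
$$\tau_l(x)=\sum_{j>x}\mu_j(T_l)=\min_{\dim V\le x}\mathbb E\operatorname{dist}(X^{\otimes l},V)^2 .$$
For $g>0$, the bounds $\mu_j(T_l)=O(j^{-1-g})$ and $\tau_l(x)=O(x^{-g})$ are equivalent, by summation and by $j\mu_{2j}(T_l)\le\tau_l(j)$.

**Theorem 3.1.** *The decay exponents of every design satisfy*
$$m\gamma_m\ge k\gamma_k\qquad(1\le k<m\le p),\tag{3.1}$$
$$(l-k)\,m\gamma_m\ge(l-m)\,k\gamma_k+(m-k)\,m\gamma_l\qquad(0\le k<m<l\le p),\tag{3.2}$$
*where $k\gamma_k=0$ for $k=0$. Conversely, every vector in $(0,\infty)^p$ satisfying (3.1) and (3.2) is the vector of decay exponents of some design.*

For $p=2$ the conditions read $\gamma_1/2\le\gamma_2\le2\gamma_1$. The proof depends on the following stable form of Macaulay's inequality. Its argument adapts to subspaces the splitting into high and low degrees used in subgraph counting (see, e.g., [1]).

**Lemma 3.2.** *Let $l\ge1$, and let $V\subset H^{\otimes l}$ have dimension $n<\infty$. There is a subspace $W\subset H^{\otimes(l+1)}$ with $\dim W\le16l^2n^{(l+1)/l}$ such that every symmetric $w\in H^{\otimes(l+1)}$ satisfies*
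$$\operatorname{dist}(w,W)\le5l\operatorname{dist}(w,V\otimes H).$$

*Proof.* For $n=0$ take $W=\{0\}$. Otherwise put $d=n^{1/l}$, and let $P_l$ be the orthogonal projection onto $V$. For $j=l,\dots,1$, let $Q_{j-1}$ be the partial trace of $P_j$ over its last factor. Let $P_{j-1}$ be the spectral projection of $Q_{j-1}$ for $(d,\infty)$, and put $L_{j-1}=I-P_{j-1}$.

Since $\operatorname{tr}Q_{j-1}=\operatorname{rank}P_j$, induction gives $\operatorname{rank}P_j\le d^j$. In particular, the scalar $Q_0$ is at most $d$, so $P_0=0$. By construction, $L_{j-1}Q_{j-1}L_{j-1}\preceq dI$.

On $H^{\otimes(l+1)}$ define
$$G=P_l\otimes I,\qquad F_j=I^{\otimes(l+1-j)}\otimes\big[(L_{j-1}\otimes I)P_j\big],\qquad F=\sum_{j=1}^lF_j .$$
Taking the trace over the last factor first, we obtain
$$\|GF_j\|_{\rm HS}^2=\operatorname{tr}\big[P_l\,(I^{\otimes(l+1-j)}\otimes L_{j-1}Q_{j-1}L_{j-1})\big]\le dn .$$
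Hence
$$\|GF\|_{\rm HS}^2\le l^2dn.\tag{3.3}$$

Let $w$ be a symmetric unit tensor. Let $b_j$ be the norm of the tensor obtained by applying $P_j$ to $j$ consecutive factors of $w$. By symmetry, the position of these factors is irrelevant. Therefore
$$\langle w,F_jw\rangle\ge b_j^2-b_{j-1}b_j\ge\tfrac12(b_j^2-b_{j-1}^2).$$
As $b_0=0$ and $b_l=\|Gw\|$, summation gives $\langle w,Fw\rangle\ge\frac12\|Gw\|^2$. If moreover $\|(I-G)w\|\le\delta:=1/(5l)$, then $\|F\|\le l$ implies
$$\langle w,GFw\rangle\ge\tfrac12(1-\delta^2)-l\delta\ge\tfrac14.\tag{3.4}$$

Compress $I-G$ to the symmetric tensors, and let $W$ be the spectral subspace of this compression for $[0,\delta^2]$. Every unit vector of $W$ satisfies (3.4). By (3.3), an orthonormal system in $W$ has at most $16l^2dn$ elements. Finally, the spectral theorem gives, for symmetric $w$,
$$\delta^2\operatorname{dist}(w,W)^2\le\langle w,(I-G)w\rangle=\operatorname{dist}(w,V\otimes H)^2.\qquad∎$$

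**Lemma 3.3.** *For $1\le k<m\le p$, $\lambda>0$ and $x\ge1$,*
$$n_m(C\lambda)\le Cn_k(\lambda)^{m/k},\qquad \tau_m(Cx)\le C\tau_k(x^{k/m}).\tag{3.5}$$
*For $0\le k<m<l\le p$ and every $r>0$,*
$$\tau_m(Cx)\le Cr^{m-k}\tau_k(x^{k/m})+r^{m-l}\tau_l(x),\tag{3.6}$$
*where $\tau_k$ is replaced by $1$ if $k=0$.*

*Proof.* Contracting some factors of a symmetric tensor with basis vectors leaves a symmetric tensor. We can thus apply Lemma 3.2 slice by slice and iterate. For every finite-dimensional $V\subset H^{\otimes k}$, $k\ge1$, this gives $W\subset H^{\otimes m}$ such that
$$\dim W\le C(\dim V)^{m/k},\qquad \operatorname{dist}(w,W)\le C\operatorname{dist}(w,V\otimes H^{\otimes(m-k)})\tag{3.7}$$
for all symmetric $w$.

Let $V$ be spanned by the eigenvectors of $T_k$ with eigenvalues above $\lambda$, and let $(e_s)$ be an orthonormal basis of $H^{\otimes(m-k)}$. For $f\in L^2(\Omega,\mathbb P)$ put $f_s=f\langle X^{\otimes(m-k)},e_s\rangle$. The tensor $A_m^*f=\mathbb E[fX^{\otimes m}]$ is symmetric, and
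$$\operatorname{dist}(A_m^*f,V\otimes H^{\otimes(m-k)})^2=\sum_s\operatorname{dist}(A_k^*f_s,V)^2\le\lambda\sum_s\|f_s\|^2\le\lambda\|f\|^2.$$
By (3.7), $A_m^*$ is within $C\sqrt\lambda$ of an operator of rank at most $Cn_k(\lambda)^{m/k}$. This is the first inequality in (3.5).

Next let $V$ attain $\tau_k(x^{k/m})$. Then $\dim W\le Cx$ and
$$\operatorname{dist}(X^{\otimes m},W)^2\le C\|X\|^{2(m-k)}\operatorname{dist}(X^{\otimes k},V)^2 .$$
Taking expectations gives the second inequality in (3.5). Taking them only over $\{\|X\|^2\le r\}$ gives the first term of (3.6). For $k=0$ that term is obtained with $W=\{0\}$.

For the event $\{\|X\|^2>r\}$ we use the majorization argument for Schur products of Bapat and Sunder [2]. Put $Z=\|X\|^{l-m}X^{\otimes m}$, and let $K_Z$ be the integral operator with kernel $\langle Z(\omega),Z(\omega')\rangle$. Let $M_s$ be multiplication by the $s$-th coordinate of $(X/\|X\|)^{\otimes(l-m)}$ in an orthonormal basis, using a fixed unit vector in place of $X/\|X\|$ when $X=0$. Then
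$$A_lA_l^*=\sum_sM_sK_ZM_s,\qquad\sum_sM_s^2=I.$$
If $\Pi$ is a projection of rank $j$, then $\sum_sM_s\Pi M_s$ lies between $0$ and $I$ and has trace $j$. By Ky Fan's principle, the sum of the $j$ largest eigenvalues of $A_lA_l^*$ is at most that of $K_Z$.

The two operators have the same trace. Hence some $W'$ of dimension at most $x$ has $\mathbb E\operatorname{dist}(Z,W')^2\le\tau_l(x)$. On $\{\|X\|^2>r\}$ we have $\operatorname{dist}(X^{\otimes m},W')^2\le r^{m-l}\operatorname{dist}(Z,W')^2$. The space $W+W'$ now gives (3.6). ∎

All our examples are assembled from one kind of piece. Let $1\le m\le p$, $d\ge2$ and $0<r\le1$. Choose orthonormal functions $e_{s,i}$, $1\le s\le m$, $1\le i\le d$. A *block of type $(m,d,r,\pi)$* consists of the atoms
$$x_{\mathbf i}=\sqrt{r/m}\,(e_{1,i_1}+\dots+e_{m,i_m}),\qquad\mathbf i\in\{1,\dots,d\}^m,$$
each with probability $\pi d^{-m}$. A *block design* consists of at most countably many blocks in mutually orthogonal subspaces, with any remaining probability placed at $0$. For $l\ge1$, the operator $T_l$ is then the orthogonal sum of the contributions of the blocks.

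**Lemma 3.4.** *For $a,b\ge0$, not both zero, let $\mathcal F(m,a,b)$ be the family of blocks of types*
$$\big(m,\ 2^i,\ 2^{-ib},\ (4p)^{-1}i^{-2}2^{-ia}\big),\qquad i\ge1 .$$
*Its total probability is at most $1/(2p)$. Its contribution to $T_l$ has tails $O(x^{-(a+bl)/\min\{l,m\}})$, and its contribution to $T_m$ has decay exponent exactly $(a+bm)/m$.*

*Proof.* The probability bound is immediate. Put $d=2^i$. In degree $l$, block $i$ has rank at most $\min\{d^m,(md)^l\}\le Cd^{\min\{l,m\}}$ and trace at most $i^{-2}d^{-(a+bl)}$. Keeping the first $i$ blocks gives the tail bound.

The compression of $T_m$ to the span of the $d^m$ tensors $e_{1,i_1}\otimes\dots\otimes e_{m,i_m}$ of block $i$ is $\pi d^{-m}(r/m)^mI$. So the family contributes $d^m$ eigenvalues of size at least $ci^{-2}d^{-m-a-bm}$, and the exponent in degree $m$ cannot be larger. ∎

*Proof of Theorem 3.1.* The tail bound in (3.5) gives (3.1). Suppose $\tau_k(x)=O(x^{-g_k})$ and $\tau_l(x)=O(x^{-g_l})$, with $g_0=0$. Choosing $r^{l-k}=x^{kg_k/m-g_l}$ in (3.6) yields
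$$\gamma_m\ge\frac{(l-m)kg_k/m+(m-k)g_l}{l-k},$$
and (3.2) follows.

For the converse, fix $m$. Conditions (3.1) and (3.2) say that each of the numbers
$$0,\qquad\frac{m(\gamma_l-\gamma_m)}{l-m}\quad(m<l\le p)$$
is at most each of the numbers $(m\gamma_m-k\gamma_k)/(m-k)$, $0\le k<m$. Choose $b_m$ between the two groups, and put $a_m=m(\gamma_m-b_m)$. The case $k=0$ shows that $a_m\ge0$. By this choice,
$$a_m+b_ml\ge\gamma_l\min\{l,m\}\qquad(1\le l\le p),$$
with equality at $l=m$.

Take the union of the families $\mathcal F(m,a_m,b_m)$, $m=1,\dots,p$. By Lemma 3.4, each has exponent at least $\gamma_l$ in degree $l$, and the $l$-th has exponent exactly $\gamma_l$. ∎

## 4. The largest gain at a given sample size

**Theorem 4.1.** *Let $S=\{1,\dots,q\}$ with $1\le q<p$.*

*(a) For every design,*
$$N\mathcal R_{\rm cut}\le C\big(\min\{(N\mathcal R_*)^{p/q},\sqrt N\}+\log N\big).$$

*(b) For all sufficiently large $N$ and all $D$ with $\log N\le D\le cN^{q/(2p)}$, there is a finitely supported design with*
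$$N\mathcal R_{\rm MP}\le CD,\qquad N\mathcal R_{\rm one}\ge cD^{p/q}.$$

*(c) Consequently, for all sufficiently large $N$,*
$$cN^{\frac{p-q}{2p}}\le\sup_{\rm designs}\frac{\mathcal R_{\rm one}}{\mathcal R_{\rm MP}}\le\sup_{\rm designs}\frac{\mathcal R_{\rm cut}}{\mathcal R_*}\le CN^{\frac{p-q}{2p}}.$$

The upper bound limits every estimator, including the aggregated MP models of [8]. The lower bound is attained by a single MP model. To prove it, we place signal and noise at alternating positions in the spectrum, so that separating them requires a filter of large variation.

On a block of type $(m,d,r,\pi)$, expanding the powers gives
$$\sum_{l=1}^p\langle x_{\mathbf i},x_{\mathbf i'}\rangle^l=\sum_{\emptyset\ne E\subset\{1,\dots,m\}}\kappa_E\prod_{s\in E}\mathbf 1\{i_s=i'_s\}.\tag{4.1}$$
The coefficient $\kappa=\kappa_{\{1,\dots,m\}}$ does not depend on $d$, is nondecreasing in $r$, and satisfies $(r/m)^m\le\kappa\le p$. We call $z=\kappa\pi d^{-m}$ the *level* of the block. Each atom has probability at least $z/p$.

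A *probe* is a block of type $(1,2,1,\pi)$, that is, a pair of orthonormal atoms. Put $J=\lceil3B\rceil$.

**Lemma 4.2.** *There is $M_0=M_0(B)$ with the following property. Let $M\ge M_0$. Suppose a block design contains $J$ probes and $J$ further blocks, called noise blocks, such that:*

1. *when ordered by level, probes and noise blocks alternate, and consecutive levels differ by a factor of at least $4$;*
2. *every noise block has $(d-1)^m\ge M$;*
3. *these $2J$ blocks have at most $M^2$ atoms in total, each of probability at least $M/N$.*

*Then $\mathcal R_{\rm one}\ge cM/N$ for every nonempty $S$.*

*Proof.* Put $\eta=1/(200BJ)$ and $h=\sqrt M/(24B\sqrt J)$. Let $N_x$ be the number of inputs equal to $x$. By Chernoff's bound, with probability at least $1-2M^2e^{-\eta^2M/3}\ge1/2$, all atoms of the selected blocks satisfy
$$\Big|\frac{N_x}{N\,\mathbb P(X=x)}-1\Big|\le\eta.\tag{4.2}$$
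Fix such inputs. We work in $\mathbb R^N$ with the Euclidean norm. The vector of fitted values of $u_\varphi$ is $\varphi(K)\mathbf Y$, where $K=N^{-1}(\langle\mathcal X_\nu,\mathcal X_{\nu'}\rangle)_{\nu,\nu'}$ and $\mathbf Y=(Y_\nu)_\nu$.

*Approximate eigenspaces.* For a selected block $\beta$, consider the arrays $g$ on $\{1,\dots,d\}^m$ whose sums along every line parallel to a coordinate axis vanish. Associate with $g$ the vector with entries $v_\nu=g(\mathbf i)/N_{x_{\mathbf i}}$ if $X_\nu=x_{\mathbf i}$, and $v_\nu=0$ if $X_\nu$ is outside the block. These vectors form a space $V_\beta$ of dimension $(d-1)^m$.

Summation against $g$ annihilates the constant term of the kernel and every term of (4.1) except the one with $E=\{1,\dots,m\}$. Hence $Kv$ vanishes outside the block, and $(Kv)_\nu=(\kappa N_{x_{\mathbf i}}/N)v_\nu$ inside it. By (4.2),
$$\|Kv-z_\beta v\|\le\eta z_\beta\|v\|\qquad(v\in V_\beta).$$

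The intervals $I_\beta=[z_\beta/2,3z_\beta/2]$ are disjoint, and every unit vector $v\in V_\beta$ satisfies $\|v-\mathbf 1_{I_\beta}(K)v\|\le2\eta$. A function $\varphi\in\Phi_B$ has both modulus and oscillation at most $B$. For unit vectors $v\in V_\beta$ and $v'\in V_{\beta'}$, $\beta'\ne\beta$, it follows that
$$\inf_{I_\beta}\varphi-4B\eta^2\le\langle v,\varphi(K)v\rangle\le\sup_{I_\beta}\varphi+4B\eta^2,\qquad|\langle v,\varphi(K)v'\rangle|\le4B\eta.\tag{4.3}$$

*The target.* Choose $l\in S$. Denote the atoms of a selected probe $\beta$ by $e_\beta,e'_\beta$, and let the only nonzero component of $u^+$ be
$$u_l^+=\sum_{\text{probes }\beta}\frac h{\sqrt{N\pi_\beta}}\big(e_\beta^{\otimes l}-(e'_\beta)^{\otimes l}\big).$$
This target does not depend on the sample, and $\|u^+\|^2\le2Jh^2/M\le1$. Write $\mathbf Y=f+\boldsymbol\varepsilon$, where $f$ is the vector of noiseless responses.

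For a probe, let $\tilde v_\beta\in V_\beta$ correspond to $g=\pm\frac12\sqrt{N\pi_\beta}$, with the signs of $f$, and let $v_\beta=\tilde v_\beta/\|\tilde v_\beta\|$. By (4.2), $|\|\tilde v_\beta\|-1|\le\eta$, and on this probe $f$ equals $h\tilde v_\beta$ up to entrywise factors in $[1-\eta,1+\eta]$. Thus
$$\Big\|f-h\sum_{\text{probes}}v_\beta\Big\|\le3J\eta h,\qquad\|f\|\le2\sqrt J\,h.\tag{4.4}$$

*Uniform control of the noise.* For a probe put $\boldsymbol\varepsilon_\beta=\boldsymbol\varepsilon$. For a noise block let $\Pi_\beta$ project onto $V_\beta$, and put
$$v_\beta=\Pi_\beta\boldsymbol\varepsilon/\|\Pi_\beta\boldsymbol\varepsilon\|,\qquad\boldsymbol\varepsilon_\beta=(I-\Pi_\beta)\boldsymbol\varepsilon.$$
In both cases let $\xi_\beta=\sup_{\varphi\in\Phi_B}|\langle v_\beta,\varphi(K)\boldsymbol\varepsilon_\beta\rangle|$.

By Abel summation, $\varphi(K)$ is a linear combination of the projections $\mathbf 1_{[t,\infty)}(K)$ with coefficients of total modulus at most $B$. For a fixed unit vector $v$, the variables $\langle v,\mathbf 1_{[t,\infty)}(K)\boldsymbol\varepsilon\rangle$ are partial sums of independent centered Gaussians of total variance at most $1$. Doob's inequality gives $\mathbb E\xi_\beta\le2B$ for probes. The same bound holds for noise blocks: condition on $\Pi_\beta\boldsymbol\varepsilon$, add an independent copy of it to $\boldsymbol\varepsilon_\beta$, and apply Jensen's inequality.

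Moreover, $\|\Pi_\beta\boldsymbol\varepsilon\|^2$ is chi-squared with at least $M$ degrees of freedom. For large $M_0$, the inequalities of Markov and Chebyshev show that, with conditional probability at least $1/2$,
$$\xi_\beta\le h/20\ \text{ for all selected blocks},\qquad\|\Pi_\beta\boldsymbol\varepsilon\|\ge\sqrt M/2\ \text{ for all noise blocks}.\tag{4.5}$$

*Every filter fails on some block.* Assume (4.5), and take any $\varphi\in\Phi_B$. Put $\Delta=\varphi(K)\mathbf Y-f$ and $\varphi_\beta=\langle v_\beta,\varphi(K)v_\beta\rangle$.

If a probe has $\varphi_\beta\le3/4$, then (4.3)–(4.5) give
$$|\langle v_\beta,\Delta\rangle|\ge\frac h4-3(B+1)J\eta h-4BJ\eta h-\frac h{20}\ge\frac h8 .$$
If a noise block has $\varphi_\beta\ge1/4$, then $\langle v_\beta,f\rangle=0$ and
$$\langle v_\beta,\Delta\rangle\ge\varphi_\beta\|\Pi_\beta\boldsymbol\varepsilon\|-B\|f\|-\xi_\beta\ge\frac{\sqrt M}8-2B\sqrt J\,h-\frac h{20}\ge\frac h8 .$$
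One of these cases must occur. Otherwise, by (4.3), $\varphi$ exceeds $2/3$ somewhere in each probe interval and is below $1/3$ somewhere in each noise interval. Its variation would then be at least $(2J-1)/3>B$.

So some block $\beta$ has $|\langle v_\beta,\Delta\rangle|\ge h/8$. As $v_\beta$ is supported on that block, (4.2) gives
$$\|\mathbb A(u_\varphi-u^+)\|^2\ge\frac1{2N}\sum_{\nu:\,X_\nu\in\beta}\Delta_\nu^2\ge\frac{h^2}{128N}.$$
This holds for all $\varphi\in\Phi_B$ simultaneously, with probability at least $1/4$. ∎

*Proof of Theorem 4.1.* (a) Put $D=N\mathcal R_*\ge1/16$. Lemma 2.2 gives $n_l(17D/N)\le17D$ for $l\le q$. By (3.5) with $k=q$ and by (2.2),
$$n(CD/N)\le CD^{p/q}.$$
Lemma 2.1 with $\lambda=C(D+\log N)/N$ yields $N\mathcal R_{\rm cut}\le C(D^{p/q}+\log N)$. Since $n(\lambda)\le(p+1)/\lambda$, the choice $\lambda=CN^{-1/2}$ also yields $N\mathcal R_{\rm cut}\le C\sqrt N$.

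(b) Let $d=\lceil D^{1/q}\rceil+1$ and $M=(d-1)^p$. Take $2J$ blocks, alternately probes and blocks of type $(p,d,1,\pi)$. Choose their probabilities so that the levels are $4^jpM/N$, $j=1,\dots,2J$. The total probability is at most $CM^2/N\le CD^{2p/q}/N$, which is at most $1$ if the constant in the range of $D$ is small enough.

There are at most $J(2+2^pM)$ atoms, and $M\ge\log N$. For large $N$, Lemma 4.2 therefore gives $N\mathcal R_{\rm one}\ge cM\ge cD^{p/q}$.

The predictor lies in a space of dimension $J(pd+2)$, so $\operatorname{rank}T_S\le Cd^q\le CD$. Lemma 2.1 with $\lambda=C_0N^{-1}\log N$ gives $N\mathcal R_{\rm MP}\le CD$.

(c) The first inequality is (b) with $D=cN^{q/(2p)}$, and the second is (2.1). The third follows from (a), from $N\mathcal R_*\ge1/16$, and from $\min\{D^{p/q},\sqrt N\}\le DN^{(p-q)/(2p)}$ for all $D>0$. ∎

## 5. The largest gain in the rate of convergence

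The extremal designs of Section 4 vary with $N$. We now fix the design and allow any nonempty proper subset $S$ of $\{1,\dots,p\}$. Constants may depend on the design in this section. Put
$$\operatorname{ord}\mathcal R=\liminf_{N\to\infty}\frac{-\log\mathcal R}{\log N},\qquad\rho(\gamma)=\frac{1+\gamma}{2+\gamma},\qquad\gamma_S=\min_{l\in S}\gamma_l,$$
with $\rho(\infty)=1$.

For $m\in\{1,\dots,p\}\setminus S$, let $k$ be the largest element of $S\cup\{0\}$ below $m$. Let $l$ be the smallest element of $S$ above $m$, with $l=\infty$ if there is none. Define
$$\theta_S=\min_{m\notin S}\frac1m\Big(k+\frac{(m-k)^2}{l-k}\Big).\tag{5.1}$$
Then $1/p\le\theta_S<1$. For example, $\theta_{\{1,\dots,q\}}=q/p$ and $\theta_{\{p\}}=1/p$.

**Theorem 5.1.** *(a) For every design,*
$$\operatorname{ord}\mathcal R_*=\operatorname{ord}\mathcal R_{\rm MP}=\rho(\gamma_S),\qquad\operatorname{ord}\mathcal R_{\rm cut}\ge\rho\big(\min_{1\le l\le p}\gamma_l\big)\ge\rho(\theta_S\gamma_S).$$

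*(b) For every $\gamma\in(0,\infty)$ there is a design with $\gamma_S=\gamma$ such that, for every $B$ and all sufficiently large $N$,*
$$\mathcal R_{\rm MP}\le CN^{-\rho(\gamma)},\qquad\mathcal R_{\rm one}\ge c\,N^{-\rho(\theta_S\gamma)}(\log N)^{-2}.$$

*Proof.* (a) Suppose $g\ge0$ and $\mu_j(T_l)=O(j^{-1-g})$ for all $l\in S$. Then $\mathcal N_S(\lambda)=O(\lambda^{-1/(1+g)})$, by (2.2) if $g>0$ and by the trace bound if $g=0$. Lemma 2.1 with $\lambda=N^{-\rho(g)}$ gives
$$\mathcal R_{\rm MP}=O(N^{-\rho(g)}).\tag{5.2}$$
The same reasoning with $n(\lambda)$ and all degrees gives $\operatorname{ord}\mathcal R_{\rm cut}\ge\rho(\min_l\gamma_l)$.

If $g>\gamma_S$, some $l\in S$ has $\mu_j(T_l)\ge j^{-1-g}$ for infinitely many $j$. Lemma 2.2 at $N=\lceil j^{2+g}\rceil$ gives $\operatorname{ord}\mathcal R_*\le\rho(g)$. For $\gamma_S=\infty$ we use $\mathcal R_*\ge1/(16N)$. Together with (2.1), this proves the equalities.

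Finally, let $m\notin S$, with $k,l$ as in (5.1). If $l=\infty$, then (3.1) gives $\gamma_m\ge(k/m)\gamma_S$. Otherwise (3.2) gives
$$\gamma_m\ge\frac{(l-m)k+(m-k)m}{m(l-k)}\,\gamma_S=\frac1m\Big(k+\frac{(m-k)^2}{l-k}\Big)\gamma_S.$$
In both cases $\gamma_m\ge\theta_S\gamma_S$.

(b) Let $m$ attain (5.1), and put $b=\gamma(m-k)/(l-k)$ and $a=k(\gamma-b)$, so that $b=0$ if $l=\infty$. Then $a\ge0$ and $0\le b\le\gamma$. We have $a+bk=\gamma k$ and, for finite $l$, $a+bl=\gamma m$. Hence
$$a+bj\ge\gamma\min\{j,m\}\quad(j\in S),\qquad a+bm=m\theta_S\gamma .$$

Take the family $\mathcal F(m,a,b)$ together with probes of probabilities $2^{-j}$, $j\ge2$. The probes contribute exponentially decaying eigenvalues. By Lemma 3.4, all degrees in $S$ have tails $O(x^{-\gamma})$, and $\gamma_m=\theta_S\gamma$. As $\gamma_m\ge\theta_S\gamma_S$, we get $\gamma_S=\gamma$. The bound on $\mathcal R_{\rm MP}$ is (5.2).

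The levels $z_i$ of the blocks of $\mathcal F(m,a,b)$ satisfy
$$z_{i+1}\le z_i/2,\qquad z_i\ge ci^{-2}2^{-im(1+\theta_S\gamma)}.$$
Put $D=N^{1/(2+\theta_S\gamma)}$, and let $i_0$ be the least $i$ with $2^{im}\ge D$. Use the blocks $i=i_0+5j$, $0\le j<J$, as noise blocks. For large $N$, each of the intervals $(z_i/8,z_i/4]$ contains the level of a probe, and we select these probes.

Condition 1 of Lemma 4.2 holds because $z_{i+5}\le z_i/32$. The selected blocks have $O(D)$ atoms, each of probability at least $cD/(N\log^2N)$. So conditions 2 and 3 hold with $M=cD/\log^2N$. Since $D/N=N^{-\rho(\theta_S\gamma)}$, the lemma completes the proof. ∎

**Corollary 5.2.** *For every nonempty proper subset $S$,*
$$\max_{\rm designs}\big(\operatorname{ord}\mathcal R_{\rm MP}-\operatorname{ord}\mathcal R_{\rm one}\big)=\max_{\rm designs}\big(\operatorname{ord}\mathcal R_*-\operatorname{ord}\mathcal R_{\rm cut}\big)=\frac{1-\sqrt{\theta_S}}{2(1+\sqrt{\theta_S})}.$$
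*The maximum over $S$ is $\dfrac{\sqrt p-1}{2(\sqrt p+1)}$, attained by $S=\{1\}$ and by $S=\{p\}$.*

*Proof.* By Theorem 5.1 and (2.1), both maxima equal
$$\max_{\gamma>0}\Big(\frac1{2+\theta_S\gamma}-\frac1{2+\gamma}\Big).$$
This is attained at $\gamma=2/\sqrt{\theta_S}$ and has the stated value. The smallest value of $\theta_S$ is $1/p$. ∎

We close with three comments on these results.

**Remark 5.3.** A gain is possible even when the order $p$ is correctly specified. For $p=3$ and $S=\{1,3\}$ we have $\theta_S=3/4$. Penalizing the quadratic term separately can then improve the convergence exponent, although the target contains terms of both lower and higher degree.

**Remark 5.4.** A moment condition on the principal component scores can exclude any gain in the exponent. Let $(\mu_j,e_j)$ be the eigenpairs of $T_1$, and suppose $\mathbb E\langle X,e_j\rangle^{2p}\le C\mu_j^p$ for all $j$. By Hölder's inequality, the diagonal entries of $T_l$ in the product basis are at most $C\mu_{j_1}\cdots\mu_{j_l}$. Concavity gives $\operatorname{tr}T_l^s\le C(\operatorname{tr}T_1^s)^l$ for $0<s\le1$, and hence $\gamma_l\ge\gamma_1$. If $1\in S$, Theorem 5.1(a) shows that one parameter already achieves the minimax exponent.

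**Remark 5.5.** Our risks are worst-case risks over $U_S$, without further source conditions, and the MP parameters are chosen a priori. The lower bounds for aggregates of one-parameter models require a fixed bound $B$ on $\sum_r|c_r|$. We have not determined the analogue of Theorem 4.1(c) for sets $S$ other than $\{1,\dots,q\}$.
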